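\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\def\D{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{Inference for GRTS sampling in spatial surveys:\\ normal limits for typical sample sizes, and resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a design-based limit theory for generalized random-tessellation stratified (GRTS) sampling, used as the first stage of a survey of a planar territory. The variables are bounded, the depth of the tessellation is logarithmic in the sample size $n$, and an explicit condition limits the imbalance between adjacent cells. For all but a vanishing proportion of sample sizes, we prove that the Horvitz--Thompson estimator is asymptotically normal, find its variance, and show that successive differences give conservative confidence intervals. The condition is verified in two settings: a piecewise H\"older inclusion density with non-negligible second-stage variance, and a Lipschitz inclusion density with one point per cell and a variable that jumps along curves in generic directions. For a fixed variable in either setting, one variance estimator, which needs no joint inclusion probabilities, gives asymptotically exact intervals. The results extend to smooth functions of totals. With a constant inclusion density, no sample size is excluded in the second setting. In general some must be. For a linear inclusion density, we exhibit sample sizes at which the variance rises from order $n^{-3/2}$ to at least order $n^{-4/3}$, and normality fails.
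\end{abstract}

\section{Introduction}

Environmental surveys usually spread their sample over the territory, because nearby locations carry similar information. A standard way to do so with prescribed inclusion probabilities is the GRTS design of Stevens and Olsen (2004), used for instance in the national aquatic surveys of the United States. The territory is split recursively into quadrants, the quadrants are shuffled at every level, and a systematic sample is drawn along the resulting order. Confidence intervals rest on a normal approximation and on the local variance estimator of Stevens and Olsen (2003), which was assessed by simulation. We know of no central limit theorem and no consistent variance estimator for GRTS on a general territory or with unequal probabilities.

Chauvet, Bouriaud and Duong (2026) study two-stage sampling of a continuous territory in the fixed-area framework of Fattorini et al.\ (2017). They prove that the Horvitz--Thompson (HT) estimator is asymptotically normal when the first stage has high entropy, at least two points are drawn per cell, and the variance has order $n^{-1}$. They ask for a theory that joins multistage, multiphase and spatial sampling. GRTS is outside their assumptions, since many joint inclusion probabilities vanish and the variance may be $o(n^{-1})$.

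The closest limit theorems concern other spatially balanced designs. Barabesi et al.\ (2012) treat one independent point per stratum. He and Zhu (2019) treat scrambled points along a Hilbert curve, with equal probabilities on a cube. Chauvet (2015) and Chauvet and Le Gleut (2021) treat ordered pivotal sampling, which can replace the systematic step of GRTS, by the martingale method of Ohlsson (1986). In GRTS itself, a single uniform variable positions all the sample points. When the quadrants of a cell have unequal sizes, shuffling them does not remove its effect, and local errors may add up coherently over the whole territory. We call this resonance.

The objective of this paper is to show that resonance occurs, that it is rare, and that valid inference is possible away from it. We work with bounded variables, a logarithmic depth, and a condition on the imbalance between quadrants (Section~\ref{sec:assump}). First, we prove asymptotic normality, with an explicit variance, for all but a vanishing proportion of sample sizes. Secondly, we show that the successive-difference variance estimator is conservative at these sample sizes. A reweighted version is consistent in two standard settings, one of which has a single point per cell and a variance of order $n^{-3/2}$. Thirdly, we treat plug-in estimators, including post-stratification with a Poisson second phase. Finally, we show that exceptional sample sizes cannot be avoided, and that purely local variance estimators can give a coverage tending to zero.

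The proof compares the design, for each realization of the shuffling, with one in which every cell is split into four equal parts. The latter gives a martingale. The difference is the systematic sampling error of a function that does not depend on $n$. A frequency of this function affects only the sample sizes that divide it, and an integer has few divisors. Several ingredients are classical. The nested analysis of variance follows Owen (1997), whose formula covers equal probabilities on the full square. The Fourier treatment of Riemann sums goes back at least to Marcinkiewicz and Salem (1940). Successive differences are standard in systematic sampling (Wolter, 2007), and estimating roughness from two lags is used in stereology (Ki\^eu et al., 1999).

\section{Notation}

Let $\mcF\subset[0,1)^2$ be measurable. A \emph{cell} of level $l$ is a dyadic square of side $2^{-l}$, and its four quadrants are its \emph{children}. The primary sampling units (PSUs) $u_i$ are the intersections of $\mcF$ with the cells of level $k$, when these have positive area. We identify a PSU with its cell. The PSUs have size measures $\mu_i>0$ with $\sum_i\mu_i=1$, and $\mu_v=\sum_{u_i\subset v}\mu_i$ for any cell $v$. Sums over $v$ run over the cells of levels $0,\dots,k$ with $\mu_v>0$. The symbol $\subset$ allows equality.

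The GRTS design gives the interval $[0,1)$ to the unit square. Independently for each cell $v$ of level less than $k$, the four children $w$ are put in a uniformly random order. The interval $I_v$ is then cut, in this order, into half-open intervals $I_w$ of lengths $\mu_w$. Let $U$ be an independent uniform variable on $[0,1)$. For $j=1,\dots,n$, the $j$-th selected PSU $u_{i_j}$ is the one whose interval contains $(j-1+U)/n$. The inclusion probabilities are $\pi_{Ii}=n\mu_i$, provided that these do not exceed one.

\subsection{Estimation of a total}

The parameter is $\tau=\int_{\mcF}\rho(x)\,\D x$. The second stage may be any design that gives an unbiased estimator $\hat\tau_i$ of $\int_{u_i}\rho$. It may use a single point, several points or several phases. We make the usual invariance and independence assumptions: the variables $Y_i=\hat\tau_i/\mu_i$ are independent of each other and of the first stage. The HT estimator is
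\[
\hat\tau=\frac1n\sum_{j=1}^nY_{i_j}.
\]
Let $y_v=\mu_v^{-1}\int_{v\cap\mcF}\rho$. The variance components are
\[
B_v=\sum_{w\text{ child of }v}\frac{\mu_w}{\mu_v}(y_w-y_v)^2\quad\text{at levels less than }k,\qquad B_{u_i}=V(Y_i).
\]
The total variance within $v$ is $W_v=\sum_{v'\subset v}(\mu_{v'}/\mu_v)B_{v'}$.

Define two functions on $[0,\infty)$, linear between consecutive integers, by
\[
\begin{array}{c|ccccc|l}
z&0&1&2&3&4&z>4\\\hline
\gamma(z)&0&1&4/3&1&0&\gamma(z-4)\\
\kappa(z)&0&1&7/3&11/3&5&5
\end{array}
\]
so that $\gamma(z)\le\kappa(z)\le5\min(1,z)$. Let
\begin{equation}\label{sigma}
\sigma_n^2=\sum_v\gamma(n\mu_v)B_v,\qquad K_\lambda=\sum_v\kappa(\lambda\mu_v)B_v\quad(\lambda>0).
\end{equation}

\subsection{Variance estimation}

With the sample taken in its order along $[0,1)$, let
\[
D_r=\frac12\sum_{j=1}^{n-r}(Y_{i_{j+r}}-Y_{i_j})^2 .
\]
The successive-difference estimator is $\hat V_{SD}=D_1/n^2$. For $1<a<4$ and $z>0$, let
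\[
\gamma_a(z)=\sum_{l\in\mathbb Z}a^l\gamma(4^{-l}z),\qquad
\kappa_a(z)=\sum_{l\in\mathbb Z}a^l\kappa(4^{-l}z),\qquad
\omega_a(z)=\frac{\gamma_a(z)}{\kappa_a(z)}\in(0,1].
\]
Let $\omega_a=1$ for other values of $a$. The adaptive estimator is
\begin{equation}\label{vad}
\hat V_{AD}=\frac1{2n^2}\sum_{j=1}^{n-1}\omega_{\hat a}(\pi_{Ii_j})\,(Y_{i_{j+1}}-Y_{i_j})^2,\qquad \hat a=\frac{4D_1}{D_4},
\end{equation}
with $\hat a=4$ if $D_4=0$. It has no tuning parameter.

\subsection{Plug-in estimation}

For a vector of totals $\tau\in\mathbb R^Q$, with $Y_i\in\mathbb R^Q$, the parameter $\theta=g(\tau)$ is estimated by $\hat\theta=g(\hat\tau)$. The linearized variable is $Z_i=g'(\tau)^\top Y_i$. Variance estimators are computed from $\hat Z_i=g'(\hat\tau)^\top Y_i$.

\section{Assumptions}\label{sec:assump}

Limits are taken as an integer $m\to\infty$, and the sample size ranges over $m\le n<2m$. The depth $k$, the sizes $\mu_i$, the function $\rho$ and the second-stage designs may depend on $m$, but not on $n$. We write $\lesssim$ and $\asymp$ for bounds up to constants that depend on neither $m$ nor $n$.

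\subsection{Sampling design}

\begin{itemize}
\item[FS1:] We have $2m\mu_i\le1$ for every PSU, and $k\lesssim\log m$.
\item[SS1:] There is a constant $M$ such that $|Y_i|\le M$ for every PSU.
\end{itemize}
Under (FS1), the number of PSUs may be a constant multiple of $n$ or any higher power of $n$.

\subsection{Assumptions on the variable and on the functional}

For a cell $v$ of level less than $k$, let
\[
\delta_v=\max_{w,w'}|\mu_w-\mu_{w'}|,\qquad C_v=\max_{w:\,\mu_w>0}\{W_w+(y_w-y_v)^2\},
\]
where $w,w'$ are children of $v$. The first maximum includes children of size zero. Let
\[
\Lambda=\sum_v\min(1,m\mu_v)B_v,\qquad \Xi=\sum_{v\text{ of level}<k}\min(1,m\delta_v)C_v .
\]
\begin{itemize}
\item[VA1:] We have $\Lambda\to\infty$, and $\Xi\lesssim m^{-\varepsilon_0}\Lambda$ for some $\varepsilon_0>0$.
\end{itemize}
The quantity $\Lambda$ is the natural scale of $n^2V(\hat\tau)$, and $\Xi$ measures the variation of the variable inside unbalanced cells.

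We will show that each of the next two settings implies (VA1). In both, $\mu_i=\int_{u_i}p$ for a fixed bounded probability density $p$, positive on $\mcF$ and zero elsewhere. A cell is said to meet a set if its closure does.

\begin{itemize}
\item[VA2:] For some $0<\alpha\le1$ and $1\le\beta<2$, the oscillation of $p$ is $O(2^{-\alpha l})$ on all but $O(2^{\beta l})$ cells of level $l$. Also, $\sum_i\mu_iV(Y_i)$ is bounded away from zero.
\item[VA3:] The density $p$ is Lipschitz and bounded away from zero on $\mcF$, and $\partial\mcF$ meets $O(2^l)$ cells of level $l$. One point $X_i$ is drawn in $u_i$ with density $p/\mu_i$, and $Y_i=y(X_i)$, where $y=\rho/p$ is fixed. There is a finite union $\Gamma$ of compact regular $C^1$ arcs, with finitely many intersection points, such that:
\begin{itemize}
\item[(a)] $|y(x)-y(x')|\lesssim\|x-x'\|$ whenever $x,x'\in\mcF$ and the segment $[x,x']$ avoids $\Gamma$;
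\item[(b)] the jump of $y$ across $\Gamma$ is not identically zero in the interior of $\mcF$;
\item[(c)] the tangent to $\Gamma$ has an irrational slope at almost every point, for arc length;
\item[(d)] the number of cells of level $l$ that meet both $\Gamma$ and $\partial\mcF$ is bounded.
\end{itemize}
\end{itemize}

Assumption (VA2) allows irregular territories and piecewise H\"older inclusion densities. It imposes no regularity on $\rho$. It describes variables that fluctuate within PSUs, as well as two-phase sampling. Assumption (VA3) covers the area of a region with a smooth strictly convex boundary in the interior of $\mcF$. It also covers the attribute density of a forest sampled with circular plots, for which $\Gamma$ is a union of circles, subject to (d).

\begin{itemize}
\item[PI1:] The gradient $g'$ is bounded and Lipschitz on a ball centered at $\tau$. The radius and the constants do not depend on $m$.
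\end{itemize}

\section{Asymptotic normality and variance estimation}

\subsection{Estimators of totals}

\begin{prop}\label{prop1}
Suppose that (FS1), (SS1) and (VA1) hold. There are sets $\mcN_m\subset\{m,\dots,2m-1\}$ with $|\mcN_m|/m\to1$ such that, along any sequence $n\in\mcN_m$, we have $\sigma_n\to\infty$,
\[
\frac{n^2V(\hat\tau)}{\sigma_n^2}\to1\qquad\text{and}\qquad
\frac{\hat\tau-\tau}{\sqrt{V(\hat\tau)}}\longrightarrow_{\mathcal L}N(0,1).
\]
\end{prop}

The proof is given in Appendix~\ref{app1}. In the two standard settings the exceptional sample sizes are much sparser; see Appendix~\ref{app2}.

\begin{prop}\label{prop2}
Suppose that (FS1) and (SS1) hold.
\begin{itemize}
\item[(i)] Under (VA2), assumption (VA1) holds and $\sigma_n^2\asymp n$. The set $\mcN_m$ may be chosen to omit $O(m^{1-c})$ sample sizes, for some $c>0$.
\item[(ii)] Under (VA3), assumption (VA1) holds. There is a finite nonzero measure $\nu$ on $\Gamma$ such that
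\[
\sigma_n^2=\int\gamma_2\{np(x)\}\,\nu(\D x)+o(\sqrt n)\asymp\sqrt n .
\]
The set $\mcN_m$ may be chosen to omit $O(m^{5/6+\eta})$ sample sizes, for every $\eta>0$.
\item[(iii)] Under (VA3) with $p$ constant on $\mcF$, no sample size needs to be omitted.
\end{itemize}
\end{prop}

Since $\gamma_2(4z)=2\gamma_2(z)$, the variance in (ii) is equivalent to $n^{-3/2}$ times a periodic function of $\log_4n$. The exceptional set depends on the variable, so it is not known to the survey designer. It is avoided with probability tending to one if $n$ is drawn at random. In (ii), a uniform draw between $m$ and $m+m^{0.9}$ is enough.

Below, $\mcN_m$ denotes any of the sets constructed for Propositions~\ref{prop1} and~\ref{prop2}. The next two results are proved in Appendix~\ref{app3}.

\begin{prop}\label{prop3}
Suppose that (FS1), (SS1) and (VA1) hold. Along any sequence $n\in\mcN_m$,
\[
n^2\hat V_{SD}=K_n+o_p(\sigma_n^2),\qquad K_n\ge\sigma_n^2 .
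\]
Hence the normal confidence interval based on $\hat V_{SD}$ has asymptotic coverage at least equal to its nominal level.
\end{prop}

\begin{prop}\label{prop4}
Suppose that (FS1) and (SS1) hold, together with either (VA2) for a fixed function $\rho$, or (VA3). Along any sequence $n\in\mcN_m$,
\[
\frac{\hat V_{AD}}{V(\hat\tau)}\to_{Pr}1\qquad\text{and}\qquad\frac{\hat\tau-\tau}{\sqrt{\hat V_{AD}}}\longrightarrow_{\mathcal L}N(0,1).
\]
In the first case, the same holds for $\hat V_{SD}$.
\end{prop}

The user need not know which setting applies: $\hat a$ tends to $4$ in the first and to $2$ in the second. The correction can be large. For example, $\omega_2(1)=2/7$.

\subsection{Plug-in estimators}

\begin{prop}\label{prop5}
Suppose that (FS1) and (PI1) hold, and that each component of $Y_i$ satisfies (SS1). Suppose that the linearized variable satisfies (VA1), with $\Lambda\gtrsim m^{\varepsilon}$ for some $\varepsilon>0$. Define $\sigma_n$ and $\mcN_m$ from this variable. After removing $o(m)$ further elements from $\mcN_m$,
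\[
\frac{n(\hat\theta-\theta)}{\sigma_n}\longrightarrow_{\mathcal L}N(0,1).
\]
Proposition~\ref{prop3} holds for the estimator computed from $\hat Z_i$. So does Proposition~\ref{prop4}, with $\sigma_n^2/n^2$ as the variance, if the linearized variable satisfies its assumptions.
\end{prop}

The proof is given in Appendix~\ref{app5}. As an application, consider two-phase sampling with post-stratification. Let $p$ be as in (VA2) and bounded below on $\mcF$, and let $\rho$ be fixed and bounded. One point $X_i$ is drawn in $u_i$ with density $p/\mu_i$. It is assigned to one of finitely many fixed measurable classes $\mcF_c$ of positive area. It is then visited with a fixed probability $q_c>0$, independently of the other points. Let $R_i$ be the indicator of a visit, and take as components of $Y_i$
\[
\frac{1_{\mcF_c}(X_i)}{p(X_i)}\times\Big(1,\ \frac{R_i}{q_c},\ \frac{R_i\rho(X_i)}{q_c}\Big).
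\]
With the corresponding HT estimators $(\hat A_c,\hat A'_c,\hat\tau_c)$, the post-stratified estimator is $\sum_c\hat A_c\hat\tau_c/\hat A'_c$. Let $\bar\rho_c$ be the mean of $\rho$ on $\mcF_c$. Conditioning on $X_i$ gives
\[
\sum_i\mu_iV(Z_i)\ge\sum_c(q_c^{-1}-1)\int_{\mcF_c}\frac{(\rho-\bar\rho_c)^2}{p}.
\]
When the right-hand side is positive, (VA2) holds. The post-stratified estimator is then asymptotically normal, and $\hat V_{AD}$ gives asymptotically exact intervals, for all but a vanishing proportion of sample sizes.

\section{Two failures of the usual approximations}

Both results of this section assume (FS1), take $\mcF=[0,1)^2$, and use one point per PSU, drawn with density $p/\mu_i$. They are proved in Appendix~\ref{app6}. The first shows that Proposition~\ref{prop1} cannot hold for all sample sizes, even when the population has no periodic feature.

\begin{prop}\label{prop6}
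Let $p(x)=\frac12+x_1$ and $\rho(x)=p(x)1\{x_1\ge\frac13\}$. Then (SS1) and (VA1) hold, and $V(\hat\tau)\asymp n^{-3/2}$ for $n\in\mcN_m$. However, along $n=m=2\cdot8^l$,
\[
\liminf n^{4/3}V(\hat\tau)>0,\qquad \Pr\Big\{\hat\tau-\tau<-5\sqrt{V(\hat\tau)}\Big\}\to0,
\]
so that asymptotic normality fails. Along this sequence, the normal intervals based on $\hat V_{SD}$ or $\hat V_{AD}$ have asymptotic coverage at most $3/4$, whatever their nominal level.
\end{prop}

Call a variance estimator \emph{local} if, for some constant $C$, it is at most $Cn^{-2}\sum(Y_{i_j}-Y_{i_{j'}})^2$, where the sum is over the pairs of sample points within distance $Cn^{-1/2}$.

\begin{prop}\label{prop7}
Let $p=1$, and let $\rho$ be a fixed nonconstant $C^1$ function on $[0,1]^2$. Then (SS1) and (VA1) hold. Along any sequence $n\in\mcN_m$, the coverage of a normal interval based on a local variance estimator tends to zero.
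\end{prop}

Here the rounding of the number of points in large cells dominates the error. The estimator $\hat V_{SD}$ remains conservative, because some successive points of the GRTS order are far apart.

\section{Conclusion}

Under (FS1), (SS1) and (VA1), the normal approximation for GRTS is valid outside a vanishing proportion of sample sizes, and successive differences give conservative intervals. For a fixed variable satisfying (VA2) or (VA3), the estimator \eqref{vad} gives asymptotically exact intervals. Resonance is a real feature of the design, and a small random change of the sample size protects against it in these two settings.

Assumption (VA1) typically fails in three cases, which remain open. The first is an irregular finite population, such as a set of lakes. The second arises when discontinuities of $p$ carry a fixed share of the variance. The third is a smooth variable with negligible second-stage variance, sampled with unequal probabilities or on an irregular territory. Unbounded variables and finite-sample accuracy have not been studied here.

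\appendix

\section{Preliminary results}

Assumptions (FS1) and (SS1) hold throughout. They give $B_v\le W_v\le M^2$ and, at levels less than $k$, $W_v\le C_v\le5M^2$.

\subsection{Decomposition of the error}

Let $f=Y_i-\tau$ on $I_{u_i}$, and $f=0$ outside $[0,1)$. For a child $w$ of $v$, let $d_w=y_w-y_v$, with $d_w=0$ if $\mu_w=0$. By telescoping, $f=\sum_vF_v$, where
\[
F_v=\sum_{w\text{ child of }v}d_w1_{I_w}\quad\text{at levels less than }k,\qquad F_{u_i}=(Y_i-y_{u_i})1_{I_{u_i}} .
\]
At levels less than $k$, let $w_1,\dots,w_4$ be the children of $v$ in their random order, and let $\bar d_v=\frac14\sum_wd_w$. Cut $I_v$ into four \emph{equal} half-open intervals. Let $G_v$ be equal to $d_{w_r}-\bar d_v$ on the $r$-th of them, and zero outside $I_v$. Let $\tilde B_v=\frac14\sum_w(d_w-\bar d_v)^2$. At level $k$, let $G_v=F_v$ and $\tilde B_v=B_v$. Finally, let
\[
H_v=F_v-G_v,\qquad G=\sum_vG_v,\qquad H=\sum_vH_v .
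\]
None of these functions depends on $n$ or $U$.

For a real $\lambda\in[m/4,2m]$, let $t_j=(j-1+U)/\lambda$ for $j\in\mathbb Z$. For a function $\phi$ with bounded support, let
\[
T\phi=\sum_j\phi(t_j),\qquad\nabla\phi=\big(\phi(t_{j+1})-\phi(t_j)\big)_{j\in\mathbb Z}\in\ell^2 .
\]
All bounds below are uniform in $\lambda$. For $\lambda=n$ we have
\begin{equation}\label{dec}
n(\hat\tau-\tau)=Tf=TG+TH .
\end{equation}
The count $N_v=T1_{I_v}$ equals $\lfloor\lambda\mu_v\rfloor$ or $\lceil\lambda\mu_v\rceil$, and has mean $\lambda\mu_v$. Hence $E\chi(N_v)=\chi(\lambda\mu_v)$ for $\chi\in\{\gamma,\kappa\}$.

\begin{lemma}\label{lem1}
At levels less than $k$, $H_v$ is a step function with integral zero and at most eight jumps. It satisfies $|H_v|\le3C_v^{1/2}$ and $\int|H_v|\lesssim\delta_vC_v^{1/2}$. Also,
\begin{align}
E|TH_v|&\lesssim\min(1,m\delta_v)C_v^{1/2},\label{h1}\\
E(TH_v)^2+E\|\nabla H_v\|^2+\min(1,m\mu_v)|\tilde B_v-B_v|&\lesssim\min(1,m\delta_v)C_v.\label{h2}
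\end{align}
The constants are absolute, and $C_v$ may be replaced by any upper bound for $\max_wd_w^2$.
\end{lemma}

\begin{proof}
Both $F_v$ and $G_v$ have integral zero and three interior cut points. We have $|\mu_w-\mu_v/4|\le\delta_v$ and $\sum_w\mu_wd_w=0$. Therefore
\[
|\bar d_v|\le4C_v^{1/2}\delta_v/\mu_v,\qquad|\tilde B_v-B_v|\lesssim C_v\delta_v/\mu_v .
\]
Since $\delta_v\le\mu_v$, this bounds the last term on the left of \eqref{h2}.

The $r$-th cut points of $F_v$ and $G_v$ are at most $r\delta_v$ apart. Thus $H_v=\bar d_v$ on $I_v$, outside a set of length at most $6\delta_v$. This bounds $\int|H_v|$.

The number of points $t_j$ in an interval differs from $\lambda$ times its length by at most one. As $\int H_v=0$, it follows that $|TH_v|\lesssim C_v^{1/2}$. At most eight coordinates of $\nabla H_v$ are nonzero, so $\|\nabla H_v\|^2\lesssim C_v$. Integration over $U$ also gives $E|TH_v|\le\lambda E\int|H_v|$ and $E\|\nabla H_v\|^2\le4\lambda E\int H_v^2$. These four bounds give the remaining claims.
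\end{proof}

List the cells by increasing level, in a fixed order within each level. Let $\mcG_v$ be generated by $U$ and by the permutations and second-stage variables of the cells that precede $v$. Then $I_v$ and $N_v$ are $\mcG_v$-measurable.

\begin{lemma}\label{lem2}
We have $E\{G_v(t_j)\mid\mcG_v\}=0$ for all $j$, and $|TG_v|+\|\nabla G_v\|\lesssim1$. Also,
\[
E\{(TG_v)^2\mid\mcG_v\}=\gamma(N_v)\tilde B_v,\qquad E\{\tfrac12\|\nabla G_v\|^2\mid\mcG_v\}=\kappa(N_v)\tilde B_v .
\]
In particular, $\sum_vE\{(TG_v)^2+\|\nabla G_v\|^2\}\lesssim\Lambda+\Xi$.
\end{lemma}

\begin{proof}
At level $k$, we have $N_v\le1$ and the identities are immediate. At other levels, the four values of $G_v$ are a random permutation of four numbers with sum zero. They have variance $\tilde B_v$ and covariance $-\tilde B_v/3$.

The numbers of points in the four equal intervals are $\mcG_v$-measurable and differ by at most one. Hence $TG_v$ is the sum of the values at $r$ given positions, where $r=N_v\bmod4$. Its variance is $r(4-r)\tilde B_v/3$.

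If $N_v\ge1$, exactly $r'=\min(N_v,4)$ of the intervals contain a point. Then $\|\nabla G_v\|^2$ is the sum of two squared values and $r'-1$ squared differences. Its conditional mean is $2\{1+\frac43(r'-1)\}\tilde B_v$. The last claim follows from \eqref{h2}.
\end{proof}

\subsection{Laws of large numbers}

\begin{lemma}\label{lem3}
For $\chi\in\{\gamma,\kappa\}$,
\[
E\Big|\sum_v\chi(N_v)\tilde B_v-\sum_v\chi(\lambda\mu_v)B_v\Big|\lesssim1+\Xi+(\Lambda+\Xi)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{h2}, replacing $\tilde B_v$ with $B_v$ costs $O(\Xi)$. Since $\chi$ is linear between integers, the remaining difference is
\[
\sum_vc_v(N_v-\lambda\mu_v)=\sum_i\psi_i(N_{u_i}-\lambda\mu_i),\qquad\psi_i=\sum_{v\supset u_i}c_v,
\]
with nonrandom coefficients $|c_v|\le\frac43B_v$. Apply the preceding decomposition to $\psi_i$ in place of $Y_i$, and mark the resulting quantities with a superscript $\psi$. The difference equals $TG^\psi+TH^\psi+O(1)$, because the overall mean $\sum_v\mu_vc_v$ is bounded.

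For a child $w$ of $v$ with $\mu_w>0$, let $e_w=\sum_{v'\subset w}c_{v'}\mu_{v'}/\mu_w$. Then $|e_w|\le\frac43W_w$ and $d_w^\psi=e_w-\sum_{w'}(\mu_{w'}/\mu_v)e_{w'}$. It follows that
\[
|d_w^\psi|\lesssim C_v,\qquad B_v^\psi\le\sum_w\frac{\mu_w}{\mu_v}e_w^2\lesssim W_v .
\]
By \eqref{h1}, $E|TH^\psi|\lesssim\Xi$. By Lemma~\ref{lem2} and \eqref{h2}, $E(TG^\psi)^2\lesssim\Lambda^\psi+\Xi$. It remains to show that $\Lambda^\psi\lesssim\Lambda+\Xi$.

Call $v$ \emph{large} if $m\mu_v>1$, and \emph{small} otherwise. Large cells contribute $O(S)$ to $\Lambda^\psi$, where $S=\sum_{v\text{ large}}W_v$. If $v$ is large and $\delta_v>\mu_v/4$, then $W_v\le4\min(1,m\delta_v)C_v$. If $v$ is large and $\delta_v\le\mu_v/4$, every child has $\mu_w\le\mu_v/2$. In this case
\[
W_v=B_v+\sum_w\frac{\mu_w}{\mu_v}W_w\le B_v+\frac12\sum_{w\text{ large}}W_w+\sum_{w\text{ small}}\ \sum_{v'\subset w}m\mu_{v'}B_{v'},
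\]
where $w$ runs over the children of $v$. Summing gives $S\le4\Xi+\Lambda+S/2$, so that $S\lesssim\Lambda+\Xi$.

Now let $w$ be a maximal small cell. A variance is at most a mean square, so
\begin{align*}
\sum_{v\subset w}\mu_vB_v^\psi&\le\sum_{u_i\subset w}\mu_i\Big(\sum_{u_i\subset v\subset w}c_v\Big)^2
\le2\sum_{v\subset w}|c_v|\sum_{v'\subset v}\mu_{v'}|c_{v'}|\\
&\lesssim\sum_{v\subset w}\mu_vB_vW_v\lesssim\sum_{v\subset w}\mu_vB_v .
\end{align*}
Thus small cells contribute $O(\Lambda)$ to $\Lambda^\psi$.
\end{proof}

\begin{lemma}\label{lem4}
We have $E\big|\tfrac12\|\nabla f\|^2-K_\lambda\big|\lesssim1+(1+k\,\Xi^{1/2})(\Lambda+\Xi)^{1/2}$.
\end{lemma}

\begin{proof}
Let $f_v$ be the sum of the $F_{v'}$ over the cells $v'$ that precede $v$. It is $\mcG_v$-measurable, and $|f_v|\le2M$ by telescoping. We have
\[
\|\nabla f\|^2=\sum_v\|\nabla F_v\|^2+2\sum_v\langle\nabla f_v,\nabla G_v\rangle+2\sum_v\langle\nabla f_v,\nabla H_v\rangle .
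\]
The second sum is a martingale. Each $\nabla G_v$ has at most five nonzero coordinates, so its variance is $O(\sum_vE\|\nabla G_v\|^2)=O(\Lambda+\Xi)$.

The third sum is bounded in absolute value by
\[
\sum_j\Big\{\sum_v|(\nabla F_v)_j|\Big\}\Big\{\sum_v|(\nabla H_v)_j|\Big\}.
\]
Each inner sum has at most two nonzero terms per level. By the Cauchy--Schwarz inequality, this is at most
\[
2(k+1)\Big(\sum_v\|\nabla F_v\|^2\Big)^{1/2}\Big(\sum_v\|\nabla H_v\|^2\Big)^{1/2}.
\]
Its mean is $O\{k\,\Xi^{1/2}(\Lambda+\Xi)^{1/2}\}$ by Lemmas~\ref{lem1} and~\ref{lem2}.

In the first sum, replacing $F_v$ with $G_v$ costs $O\{\Xi^{1/2}(\Lambda+\Xi)^{1/2}\}$ in $L^1$. Finally, $\sum_v\{\frac12\|\nabla G_v\|^2-\kappa(N_v)\tilde B_v\}$ is a martingale. Its variance is $O(\Lambda+\Xi)$, since $\|\nabla G_v\|$ is bounded. Lemma~\ref{lem3} completes the proof.
\end{proof}

\subsection{Averages over the sample size}

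Write $T_n$ for $T$ when $\lambda=n$.

\begin{lemma}\label{lem5}
For every $\eta>0$,
\[
\frac1m\sum_{n=m}^{2m-1}E(T_nH)^2\lesssim m^\eta\,\Xi+\frac km .
\]
\end{lemma}

\begin{proof}
Fix the permutations. Regard $H$ as a function on $\mathbb R/\mathbb Z$, with Fourier coefficients $\hat H(\xi)$ and $\hat H(0)=0$. As a function of $U$, $T_nH$ has Fourier coefficients $n\hat H(qn)$, $q\in\mathbb Z$. By Parseval's identity,
\begin{equation}\label{pars}
\frac1m\sum_{n=m}^{2m-1}E_U(T_nH)^2\le4m\sum_{|\xi|\ge m}b(\xi)|\hat H(\xi)|^2,
\end{equation}
where $b(\xi)\le m$ is the number of divisors of $\xi$ in $[m,2m)$.

By Lemma~\ref{lem1}, $\|H_v(\cdot+s)-H_v\|_2^2\lesssim C_v\min(s,\delta_v)$ for $s>0$. At each point, at most $2k$ of these differences are nonzero. Hence
\[
\sum_\xi|e^{2\pi\mathrm i\xi s}-1|^2|\hat H(\xi)|^2=\|H(\cdot+s)-H\|_2^2\lesssim k\sum_vC_v\min(s,\delta_v),
\]
where the last sum is over levels less than $k$. For $|\xi|\ge X$, the mean of $|e^{2\pi\mathrm i\xi s}-1|^2$ over $0\le s\le1/X$ is at least $2-1/\pi$. Averaging over $s$ gives
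\begin{equation}\label{tail}
\sum_{|\xi|\ge X}|\hat H(\xi)|^2\lesssim k\sum_vC_v\min(1/X,\delta_v).
\end{equation}

Let $X_0=m^34^k$, which is at most a fixed power of $m$. The number of divisors of $\xi$ is $O(|\xi|^\epsilon)$ for every $\epsilon>0$ (Hardy and Wright, 1979, Theorem 315). Thus $k\,b(\xi)\lesssim m^\eta$ for $m\le|\xi|\le X_0$. By \eqref{tail} with $X=m$, these frequencies contribute $O(m^\eta\Xi)$ to \eqref{pars}. There are fewer than $4^k$ cells of level less than $k$. By \eqref{tail} with $X=X_0$, the other frequencies contribute $O(m^2k4^k/X_0)=O(k/m)$.
\end{proof}

\begin{lemma}\label{lem6}
For $0<\epsilon<1$, the proportion of $n\in[m,2m)$ with $\sigma_n^2<\epsilon\Lambda/2$ is $O\{\epsilon+(\epsilon\Lambda)^{-1}\}$.
\end{lemma}

\begin{proof}
Say that $v$ is deficient for $n$ if $\gamma(n\mu_v)<\epsilon\min(1,m\mu_v)$. We have $\gamma(z)\ge\min\{1,\operatorname{dist}(z,4\mathbb Z)\}$, so a small cell is never deficient. A large cell with $\mu_v\le\epsilon$ is deficient for at most
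\[
(m\mu_v/4+2)(2\epsilon/\mu_v+1)\le7\epsilon m
\]
values of $n$. The cells with $\mu_v>\epsilon$ contribute at most $\epsilon^{-1}\sum_v\mu_vB_v\le M^2/\epsilon$ to $\Lambda$.

On average over $n$, the deficient cells therefore contribute at most $7\epsilon\Lambda+M^2/\epsilon$ to $\Lambda$. If they contribute at most $\Lambda/2$, then $\sigma_n^2\ge\epsilon\Lambda/2$. Markov's inequality gives the result.
\end{proof}

\subsection{Variance components along a jump curve}

\begin{lemma}\label{lem7}
Suppose that (VA3) holds. There is a finite nonzero measure $\nu$, carried by the part of $\Gamma$ interior to $\mcF$, such that for each fixed cell $v_0$ and $\chi\in\{\gamma,\kappa\}$,
\[
\sum_{v\subset v_0}\chi(\lambda\mu_v)B_v=\int_{v_0}\chi_2(\lambda p)\,\D\nu+o(\sqrt m).
\]
Also, $\Lambda\lesssim\sqrt m$.
\end{lemma}

\begin{proof}
In this proof, define $B_v$ by the between-children formula at all levels $l\ge0$, with $\mu_v=\int_vp$. By martingale convergence, $\mu_iV(Y_i)=\sum_{v\subset u_i}\mu_vB_v$. The functions $\gamma$, $\kappa$ and $\min(1,\cdot)$ are the identity on $[0,1]$. Hence the sums in the statement do not change when they are taken over this infinite tree.

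Choose $x_v\in v\cap\mcF$, and let $\nu_l$ put mass $2^{-l}B_v$ at $x_v$ for each cell of level $l$. We first show that $\nu_l$ converges weakly. The cells that do not meet $\Gamma$ have $B_v\lesssim4^{-l}$, so their total mass is $O(2^{-l})$. The cells that meet a sub-arc of length $\epsilon$ have total mass $O(\epsilon+2^{-l})$. We may thus discard short sub-arcs around the endpoints, the intersection points and the finite set $\Gamma\cap\partial\mcF$. After cutting the rest into pieces, and exchanging coordinates if necessary, it suffices to treat a compact $C^1$ graph $x_2=\varphi(x_1)$ interior to $\mcF$. By (a), $y$ has continuous one-sided limits along it. Let $J(x_1)$ be their difference.

For each unit lattice square of the column $[0,1]\times\mathbb R$, take the between-quadrant variance of $1\{x_2>z+sx_1\}$ under Lebesgue measure. Let $\Psi(s,z)$ be the sum of these variances. It is continuous and $1$-periodic in $z$. It is positive when the line passes through the center of a square, so $\bar\Psi(s)=\int_0^1\Psi(s,z)\,\D z>0$.

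Consider $L$ consecutive columns of level $l$, starting at abscissa $x_1$. After rescaling by $2^l$, the graph approaches its tangent, $p$ approaches a constant, and $y$ approaches a constant on each side. For fixed $L$, the sum of $B_v$ along the graph in these columns is therefore
\[
J(x_1)^2\sum_{r=0}^{L-1}\Psi\{\varphi'(x_1),\,2^l\varphi(x_1)+r\varphi'(x_1)\}+o(1),
\]
uniformly in $x_1$. Let
\[
\epsilon_L(s)=\sup_z\Big|\frac1L\sum_{r=0}^{L-1}\Psi(s,z+rs)-\bar\Psi(s)\Big| .
\]
This function is continuous, and is bounded on compact sets uniformly in $L$. For irrational $s$ it tends to zero as $L\to\infty$, by uniform equidistribution of irrational rotations. By (c) and dominated convergence, $\int\epsilon_L(\varphi')\,\D x_1\to0$.

Now sum over blocks of $L$ columns against a continuous test function. Let $l\to\infty$, and then $L\to\infty$. The limit on the graph is $J^2\bar\Psi(\varphi')\,\D x_1$. This defines $\nu$, which is nonzero by (b). It gives no mass to $\partial\mcF$ nor, by (c), to $\partial v_0$.

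Level $l$ contributes $O\{2^l\min(1,m4^{-l})\}$ to the sum in the statement, to $\Lambda$, and to the series $\chi_2(\lambda p)$. This gives $\Lambda\lesssim\sqrt m$. It also shows that the levels with $|l-\log_4m|>L$ contribute $O(2^{-L}\sqrt m)$.

For the other levels, $z=\lambda4^{-l}$ stays in a compact set, so the functions $\chi(zp)$ are equicontinuous on $\mcF$. Moreover, $\lambda\mu_v=zp(x_v)+o(1)$ for the cells that do not meet $\partial\mcF$. The cells that meet it have $\nu_l$-mass $O(2^{-l})$, by (a) and (d). Each of these levels thus contributes $2^l\{\int_{v_0}\chi(zp)\,\D\nu+o(1)\}$. Letting $L\to\infty$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop1}}\label{app1}

Take $\eta<\varepsilon_0$ in Lemma~\ref{lem5}. By (FS1) and (VA1), there is a sequence $r_m\to0$, with $r_m\ge1/\Lambda$, such that the left-hand sides in Lemmas~\ref{lem3}, \ref{lem4} and~\ref{lem5} are at most $r_m\Lambda$. Define
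\[
\mcN_m=\big\{n\in[m,2m):\ \sigma_n^2\ge r_m^{1/4}\Lambda,\quad E(T_nH)^2\le r_m^{1/2}\Lambda\big\}.
\]
Lemma~\ref{lem6} and Markov's inequality give $|\mcN_m|/m\to1$. For $n\in\mcN_m$,
\begin{equation}\label{good}
\sigma_n^2\gtrsim\Lambda^{3/4}\to\infty,\qquad r_m\Lambda=o(\sigma_n^2),\qquad E(T_nH)^2=o(\sigma_n^2).
\end{equation}

By Lemma~\ref{lem2}, the variables $T_nG_v/\sigma_n$ form a martingale difference array bounded by $O(1/\sigma_n)$. By Lemma~\ref{lem3} and \eqref{good}, the sum of their conditional variances tends to one in $L^1$. In particular, $E(T_nG)^2/\sigma_n^2\to1$.

A martingale difference array has a standard normal limit if its increments tend to zero uniformly and the sum of its conditional variances tends to one in probability (Hall and Heyde, 1980, Corollary 3.1 and the remarks that follow it). Thus $T_nG/\sigma_n\to_{\mathcal L}N(0,1)$. Both conclusions now follow from \eqref{dec} and \eqref{good}.

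\section{Proof of Proposition \ref{prop2}}\label{app2}

Under (VA2), the PSUs alone give $\sigma_n^2\gtrsim m$. Also $\sigma_n^2\le2\Lambda\le2mM^2$. We have $\delta_v\lesssim4^{-l}$ for all cells of level $l$, and $\delta_v\lesssim2^{-(2+\alpha)l}$ for all but $O(2^{\beta l})$ of them. Hence
\[
\Xi\lesssim\sum_l\big\{4^l\min(1,m2^{-(2+\alpha)l})+2^{\beta l}\min(1,m4^{-l})\big\}\lesssim m^{2/(2+\alpha)}+m^{\beta/2}.
\]

Under (VA3), Lemma~\ref{lem7} gives the formula for $\sigma_n^2$. Since $\gamma_2(z)\asymp\sqrt z$, it also gives $\sigma_n^2\asymp\Lambda\asymp\sqrt m$. Up to constants, the cells of level $l$ satisfy the following bounds:
\[
\begin{array}{l|ccc}
\text{cells that meet}&\text{number}&C_v&\delta_v\\\hline
\text{neither }\Gamma\text{ nor }\partial\mcF&4^l&4^{-l}&8^{-l}\\
\Gamma\text{ only}&2^l&1&8^{-l}\\
\partial\mcF\text{ only}&2^l&4^{-l}&4^{-l}\\
\text{both}&1&1&4^{-l}
\end{array}
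\]
The second row contributes $O(m^{1/3})$ to $\Xi$, and the others contribute $O(\log m)$.

In both settings, (VA1) holds and $\sigma_n^2\asymp\Lambda$ for every $n$. Thus \eqref{good} holds on
\[
\mcN_m=\{n\in[m,2m):\ E(T_nH)^2\le\Lambda/\log m\}.
\]
By Lemma~\ref{lem5}, this set omits $O\{m\log m\,(m^\eta\Xi+1)/\Lambda\}$ values, for every $\eta>0$. This proves (i) and (ii).

If $p$ is constant on $\mcF$, then $\delta_v=0$ in the first two rows. By \eqref{h2} and Minkowski's inequality, for every $n$,
\[
\{E(T_nH)^2\}^{1/2}\lesssim\sum_{l<k}(2^l2^{-l}+1)\lesssim\log m .
\]
This proves (iii).

\section{Proof of Propositions \ref{prop3} and \ref{prop4}}\label{app3}

For $\lambda=n$, the quantities $D_1$ and $\frac12\|\nabla f\|^2$ differ by two bounded end terms. Lemma~\ref{lem4} and \eqref{good} give $D_1=K_n+o_p(\sigma_n^2)$. Since $\kappa\ge\gamma$, Proposition~\ref{prop3} follows from Proposition~\ref{prop1}.

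For Proposition~\ref{prop4}, split the sample according to $j$ modulo $4$. This gives four systematic samples with $\lambda=n/4$ and starting values $(U+r)/4$, $r=0,\dots,3$. Each starting value has a density bounded by $4$ on $[0,1)$. Lemma~\ref{lem4} thus applies to each of them, and
\[
D_4=4K_{n/4}+o_p(\sigma_n^2).
\]

We have $\omega_a(4z)=\omega_a(z)$, and $\omega_a(z)$ is continuous on $(1,4)\times(0,\infty)$. For $1\le z\le4$,
\[
0\le\kappa_a(z)-\gamma_a(z)\le5\sum_{l\le0}a^l,\qquad\kappa_a(z)\ge\sum_{l\ge1}(a/4)^l .
\]
Hence $\omega_a\to1$ uniformly as $a\to4$.

Suppose that (VA2) holds and $\rho$ is fixed. At levels less than $k$, $B_v$ does not depend on $m$, and $\sum_v\mu_vB_v\le M^2$. The terms $m^{-1}B_v1\{2m\mu_v>1\}$ vanish at level $k$, tend to zero for each cell, and are bounded by $2\mu_vB_v$. By dominated convergence, their sum tends to zero. Therefore $\sigma_n^2$, $K_n$ and $4K_{n/4}$ are all equal to
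\[
n\sum_{v:\,2m\mu_v\le1}\mu_vB_v+o(m).
\]
It follows that $D_1/\sigma_n^2\to_{Pr}1$, that $\hat a\to_{Pr}4$, and that $\hat V_{AD}/\hat V_{SD}\to_{Pr}1$.

Suppose now that (VA3) holds. Since $\kappa_2(z/4)=\kappa_2(z)/2$, Lemma~\ref{lem7} gives $\hat a\to_{Pr}2$. We may thus replace $\omega_{\hat a}$ with $\omega_2$ in $n^2\hat V_{AD}$, at a cost $o_p(\sqrt m)$.

Fix a level $L$. For a cell $v_0$ of this level, let $D(v_0)$ be the part of $D_1$ that comes from the indices $j$ with $u_{i_j}\subset v_0$. These indices are consecutive. The variable $(Y_i-y_{v_0})1\{u_i\subset v_0\}$ has the same components $B_v$ as $Y_i$ inside $v_0$, and zero components elsewhere. Its value of $\Xi$ is at most $\Xi+O(L)$. Lemma~\ref{lem4} for this variable and Lemma~\ref{lem7} give
\[
D(v_0)=\int_{v_0}\kappa_2(np)\,\D\nu+o_p(\sqrt m).
\]

If $v_0$ does not meet $\partial\mcF$, then $4^k\mu_i=p(x)\{1+O(2^{-L})\}$ for $u_i\subset v_0$ and $x\in v_0$. By periodicity and continuity, $\omega_2(\pi_{Ii})-\omega_2\{np(x)\}$ tends to zero as $L\to\infty$, uniformly in $n$, $i$ and $x$. The cells $v_0$ that meet $\partial\mcF$ have total $\nu$-mass tending to zero, and the weights there are at most one. Since $\omega_2\kappa_2=\gamma_2$, summing over $v_0$ and then letting $L\to\infty$ gives
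\[
n^2\hat V_{AD}=\int\gamma_2(np)\,\D\nu+o_p(\sqrt m)=\sigma_n^2\{1+o_p(1)\}.
\]
In both cases, Proposition~\ref{prop1} and Slutsky's theorem complete the proof.

\section{Proof of Proposition \ref{prop5}}\label{app5}

Each component of $Y_i$ has $\Lambda\lesssim m$ and $\Xi\lesssim km$, because $\delta_v\le\mu_v$. Fix $\eta>0$. By \eqref{dec} and Lemmas~\ref{lem2} and~\ref{lem5}, the average over $n$ of $E\|\hat\tau-\tau\|^2$ is $O(m^{-1+\eta})$. After removing $o(m)$ sample sizes, we have $\|\hat\tau-\tau\|=O_p(m^{-1/2+\eta})$. By (PI1),
\[
n(\hat\theta-\theta)=n\,g'(\tau)^\top(\hat\tau-\tau)+O_p(m^{2\eta}).
\]
By \eqref{good}, $\sigma_n\gtrsim m^{3\varepsilon/8}$. The remainder is $o_p(\sigma_n)$ for $\eta$ small enough, and Proposition~\ref{prop1} applies to the first term.

The square roots of $D_1$, of $D_4$, and of any version of $D_1$ with weights in $[0,1]$, are seminorms of the data. Replacing $Z_i$ with $\hat Z_i$ changes them by
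\[
O\big\{\sqrt n\,\|g'(\hat\tau)-g'(\tau)\|\big\}=O_p(m^\eta)=o_p(\sigma_n),
\]
uniformly in the weights. Since $D_1+D_4=O_p(\Lambda)$ and $\Lambda\lesssim\sigma_n^{8/3}$, the sums themselves change by $O_p(m^\eta\sigma_n^{4/3}+m^{2\eta})$. This is $o_p(\sigma_n^2)$ for $\eta$ small enough. Under the assumptions of Proposition~\ref{prop4}, the limit of $\hat a$ is therefore unchanged. The claims on variance estimation follow.

\section{Proof of Propositions \ref{prop6} and \ref{prop7}}\label{app6}

We begin with Proposition~\ref{prop6}, where $y=1\{x_1\ge1/3\}$. Among the cells of side $h$, only the $1/h$ cells crossed by the line $x_1=1/3$ have $F_v\ne0$. The line crosses them at relative position $1/3$ or $2/3$. In such a cell, the means of the right and left children differ by $\Delta_v=2/3+O(h)$, and $\Delta_v>0$. The two left children have size $s=\mu_v/4-h^3/16$. The two right children have size $s'=\mu_v/4+h^3/16$.

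It follows that $\sigma_n^2\asymp\Lambda\asymp\sqrt m$ and $\Xi\lesssim m^{1/3}$. Proposition~\ref{prop1} gives the first claim.

Let $q(t)$ be the probability, given $\mcG_v$, that $t\in I_v$ lies in the interval of a right child. For $h\le1/2$ we have $s'\le2s$. Enumerating the six arrangements of two left and two right children gives $q(t)$ in terms of the distance from $t$ to the nearer end of $I_v$:
\[
\begin{array}{c|cccc}
\text{distance}&(0,s)&(s,s')&(s',2s)&(2s,s+s')\\\hline
q(t)-\frac12&0&1/3&0&1/6
\end{array}
\]
The right children hold a fraction $\frac12+h^3/(8\mu_v)$ of $\mu_v$. Hence
\begin{equation}\label{drift}
E(T_nF_v\mid\mcG_v)=\Delta_v\Big[\sum_{t_j\in I_v}\{q(t_j)-\tfrac12\}-\frac{N_vh^3}{8\mu_v}\Big].
\end{equation}

Take $n=2\cdot8^l$ with $l\ge1$, and note that $k>l$ by (FS1). A cell of level $l$ in column $r=0,\dots,2^l-1$ has $n\mu_v=2^l+2r+1$, an odd integer. The counts of all cells of level at most $l$ are therefore exactly $n\mu_v$. Thus $T_nF_v=0$ at levels less than $l$.

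In units of $1/n$, the points of each cell of level $l$ lie at $U,U+1,\dots$ from the left end of its interval. Put $c=n\mu_v$. In these units, $q-\frac12$ equals $1/3$ within distance $1/8$ of $c/4$ and of $3c/4$. It equals $1/6$ within distance $1/4$ of $c/2$. Since $c$ is odd, the sum in \eqref{drift} takes the same value in every such cell, namely
\[
e(U)=\tfrac13\,1\big\{U\in(\tfrac18,\tfrac38)\cup(\tfrac58,\tfrac78)\big\}+\tfrac16\,1\big\{U\in(\tfrac14,\tfrac34)\big\}.
\]
Also $N_vh^3/(8\mu_v)=nh^3/8=1/4$. The terms \eqref{drift} of level $l$ add up to $\frac23\,2^l\{e(U)-\frac14\}+O(1)$.

At level $l+r$ with $r\ge1$, we use $q\ge\frac12$ and $N_v\le n\mu_v+1$. The terms \eqref{drift} add up to at least
\[
-\{\tfrac23+O(h)\}\{nh^2/8+O(1)\}=-\tfrac23\,2^l4^{-r-1}+O(1).
\]
We have $\sum_{r\ge1}4^{-r-1}=1/12$, and the terms of level $k$ have conditional mean zero.

The martingale $\sum_v\{T_nF_v-E(T_nF_v\mid\mcG_v)\}$ has variance $O(\Lambda+\Xi)=o(4^l)$, by Lemmas~\ref{lem1} and~\ref{lem2}. Altogether,
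\[
2^{-l}n(\hat\tau-\tau)\ge\tfrac23\{e(U)-\tfrac13\}-o_p(1).
\]
The leading term on the right equals $1/9$ with probability $1/4$, and it is always at least $-2/9$. The first fact gives
\[
\liminf2^{-l}n\sqrt{V(\hat\tau)}\ge1/18,\qquad 2^l=(n/2)^{1/3}.
\]
The second then gives $(\hat\tau-\tau)/\sqrt{V(\hat\tau)}\ge-4-o_p(1)$.

Finally, Lemma~\ref{lem4} gives $\hat V_{AD}\le\hat V_{SD}=O_p(n^{-3/2})$. The intervals have length $o_p(n^{-2/3})$, so they miss $\tau$ with probability at least $1/4-o(1)$.

We turn to Proposition~\ref{prop7}, where $\Xi=0$. By Taylor's formula, the sum of the between-children variances at level $l$ tends to $\frac1{16}\int\|\rho'\|^2>0$. Also $V(Y_i)\lesssim4^{-k}$. Thus $\Lambda\asymp\log m$, and Proposition~\ref{prop1} applies.

A cell of area at most $1/n$ contains at most one sample point. Hence only $O(n)$ pairs of points lie within distance $Cn^{-1/2}$. Each pair has a squared difference $O(1/n)$, so a local variance estimator is $O(n^{-2})$. The interval has length $O(1/n)$, while $n(\hat\tau-\tau)/\sigma_n$ is asymptotically normal and $\sigma_n\to\infty$. Its coverage tends to zero.

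\end{document}
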